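# Analytical Low-Rank Covariance Recovery From Rank-One Measurements: The Optimal Overhead of Sequential Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A complex $N\times N$ positive semi-definite (PSD) matrix of rank $K$ has $2NK-K^2$ degrees of freedom. Wang *et al.* recover it analytically from noiseless rank-one measurements with an overhead of $N-K$ above this number. In this letter, we ask how much overhead such a solution needs. For sequential designs, which learn null vectors by linear solves in a fixed order, the minimum overhead is $\Theta(N/K)$ for all $N>K\ge1$. For the subclass of row-wise designs, which contains that of Wang *et al.*, it is $(1+o(1))N/K$ as $K\to\infty$ and $N/K^3\to\infty$. Both rates are attained by explicit designs, under which almost every rank-$K$ PSD matrix is also the only PSD matrix, of any rank, that fits its measurements. The lower bounds concern these two classes and not arbitrary decoders.**

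***Index Terms*—Low-rank covariance matrix recovery, rank-one measurements, sample complexity, strictly complete measurements.**

## I. Introduction

Covariance sketching, phase retrieval and quantum tomography all call for recovering a low-rank PSD matrix from values of its quadratic form. When the measurement vectors can be designed, one wants few measurements and a simple decoder.

Earlier results fall broadly into two groups. The first gives efficient convex or gradient-based decoders [2], [3], [4], [5], with sample counts that exceed the number of degrees of freedom by at least a constant factor in the low-rank regime. The second studies identifiability. One dense measurement beyond the degrees of freedom identifies a fixed low-rank matrix [6]. For $K=1$, exactly $2N$ rank-one measurements are needed to identify almost every signal [7], [8], and algebraic inversion near this threshold is studied in [9]. These counts presume the rank, and they do not come with a decoder made of small linear systems.

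Wang *et al.* [1] obtained such a decoder from $(N-K)(2K+1)+K^2$ rank-one measurements by learning the null space one vector at a time. Each null vector has $2K$ real parameters and costs $2K+1$ measurements. For $K=1$ the count is $3N-2$, as in [10]. Baldwin, Deutsch and Kalev [11] need only one measurement beyond the degrees of freedom, but their sensing matrices are not of rank one. This raises the question of whether rank-one sensing forces one extra measurement per null vector.

We show that it does not. One extra measurement can be shared by about $K$ null vectors, and no sequential design shares it among more than $2K+1$ on average. Our designs also make the matrix unique among all PSD matrices, a property called strict completeness [11]. To our knowledge, they are the first rank-one designs for general $K$ that achieve either this property or recovery by small linear solves with fewer measurements than [1].

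We borrow polarization, as used for phase retrieval in [12], and trilateration, as used for localization in [13]. Certifying a block of rows by one positive definite form is the Schur complement argument of [11]. The new ingredients are a device that supplies about $2K^2$ forms of higher rank for one unit of overhead, and the two lower bounds.

## II. Problem Formulation

Let $R=XX^H$, where $X\in\mathbb C^{N\times K}$ has full column rank and $N>K$. A *design* is a list of vectors $a_1,\dots,a_M\in\mathbb C^N$, and we observe

$$y_m=a_m^HRa_m,\qquad m=1,\dots,M. \tag{1}$$

"Almost every" refers to Lebesgue measure on $X$. We write

$$n=N-K,\qquad \kappa=2K,\qquad q(a)=a^HRa,\qquad \langle u,v\rangle=\operatorname{Re}(u^HRv).$$

The *overhead* of the design is

$$E=M-(2NK-K^2)=M-K^2-\kappa n. \tag{2}$$

A real linear function of a Hermitian matrix $R$ is *available* if it is a fixed linear combination of the $y_m$.

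We next specify what an analytical solution may do. For an ordered basis $b_1,\dots,b_N$, let $V_t=\operatorname{span}(b_1,\dots,b_t)$. Generically, the entries $b_k^HRb_l$ and $b_k^HRb_t$ with $k,l\le K$ determine a null vector of $R$ in $b_t+V_K$. That vector can then help in finding the next one.

*Definition 1:* A design is *sequential* if there is a fixed basis with the following property for almost every $R$ and every $t>K$. Each Hermitian $H$ satisfying

$$a_m^HHa_m=0\ \ \forall m,\qquad Hu=0\ \ \forall u\in\operatorname{null}(R)\cap V_{t-1}$$

has $b_k^HHb_l=b_k^HHb_t=0$ for all $k,l\le K$.

In other words, the measurements and the earlier null vectors determine, by linear equations, the entries that give the next null vector. The elimination may involve all measurements and may depend on the data. A narrower class uses fixed combinations of measurements for each row.

*Definition 2:* For a given basis, let $D_t$ be the real space of those $d\in V_{t-1}$ for which $\langle d,b_t\rangle$ is available up to a linear function of the restriction of the form $R$ to $V_{t-1}$. A design is *row-wise* if, for some basis, the entries $b_k^HRb_l$ with $k,l\le K$ are available, and $X^HD_t=\mathbb C^K$ for almost every $X$ and every $t>K$.

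Every row-wise design is sequential. To see this, take $H$ as in Definition 1 and put $U=\operatorname{null}(R)\cap V_{t-1}$. Since $V_{t-1}=V_K+U$, the form $H$ vanishes on $V_{t-1}$. Hence $\operatorname{Re}(d^HHb_t)=0$ for all $d\in D_t+U=V_{t-1}$, as required.

The design of [1] is row-wise, with $D_t\supseteq V_K$, and it has $E=n$.

## III. Proposed Method

We call $e_1,\dots,e_K$ the *anchors*. The $K^2$ vectors $e_k$, $e_k+e_l$ and $e_k+\mathrm ie_l$, with $k,l\le K$ and $k<l$ in the last two families, make the leading $K\times K$ block of $R$ available. They belong to all our designs. Every other standard basis vector will be either a *carrier* or *hidden*.

### A. Carriers and the Decoder

Let $\beta_1,\dots,\beta_\kappa$ denote $e_1,\dots,e_K,\mathrm ie_1,\dots,\mathrm ie_K$. A list $d_1,\dots,d_\kappa$ is *regular* if $X^Hd_1,\dots,X^Hd_\kappa$ are linearly independent over $\mathbb R$ for almost every $X$.

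Any $\kappa$ distinct vectors from $\{\beta_1,\dots,\beta_\kappa,e_{K+1},\dots,e_N\}$ form a regular list. Indeed, the relevant determinant is a polynomial in the real and imaginary parts of $X$. It is nonzero when the leading block of $X$ is the identity and $X^H$ maps the listed non-anchors to the images of distinct unlisted $\beta$'s. Similarly, $\beta_1,\dots,\beta_\kappa$ remains regular if one member is replaced by a nonempty sum of distinct hidden vectors.

A carrier $w$ has a regular list of *directions* $u_0,\dots,u_{\kappa-1}$ in the span of the anchors and hidden vectors. It contributes the $\kappa+1$ measurement vectors

$$w,\quad w+u_0,\quad\dots,\quad w+u_{\kappa-1}. \tag{3}$$

These make $q(w)$ and $2\langle u_j,w\rangle+q(u_j)$ available. A *plain* carrier has directions $\beta_1,\dots,\beta_\kappa$. Using only plain carriers is equivalent to the design of [1].

For real coefficients $z_j$ and $u=\sum_jz_ju_j$, expanding the squares gives

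$$q(w+u)-q(w)-\sum_jz_j\big[q(w+u_j)-q(w)\big]=q(u)-\sum_jz_jq(u_j). \tag{4}$$

Thus one further measurement, at $w+u$, makes available a form that does not involve $w$. In particular, $w+u_l+u_j$ yields $\langle u_l,u_j\rangle$ without paying for $q(u_l)$ or $q(u_j)$. The measurements (3) are not wasted, because $\kappa$ of them later determine the row of $X$ that belongs to $w$.

*Lemma 1:* Split $e_{K+1},\dots,e_N$ into ordered groups. For each group, let $\mathcal V$ be the span of the anchors and all earlier groups, and assume the following.

- **(C1)** Each member $b$ of the group has a regular list $d_1,\dots,d_\kappa\in\mathcal V$ such that every $\langle d_k,b\rangle$ is available up to a linear function of the restriction of $R$ to $\mathcal V$.
- **(C2)** A sum $\sum_lq(c_l)$ is available, where the $c_l$ have the same span as the group.

Then the design is row-wise, and almost every $R$ is the only PSD matrix satisfying (1).

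*Proof:* Condition (C1) gives Definition 2. Put $p(a)=X^Ha$. Take $X$ such that $p(e_1),\dots,p(e_K)$ form a basis of $\mathbb C^K$ and every list in (C1) has real-linearly independent images.

Let $R'\succeq0$ have the same measurements as $R$. The two leading blocks agree. A factorization of $R'$ therefore gives linear maps $p'$, into $\mathbb C^K$, and $z$ such that

$$a^HR'a=\|p'(a)\|^2+\|z(a)\|^2,$$

with $p'=p$ and $z=0$ on the anchors.

Suppose that $p'=p$ and $z=0$ on $\mathcal V$. By (C1), $\operatorname{Re}\,p(d_k)^Hp'(b)=\operatorname{Re}\,p(d_k)^Hp(b)$ for all $k$. Hence $p'(b)=p(b)$ for each $b$ in the group. Now (C2) gives $\sum_l\|z(c_l)\|^2=0$, so $z$ vanishes on the group. Induction yields $R'=R$. □

The carriers are placed last, each in its own group. They satisfy (C1) and (C2) by (3), so only the hidden vectors need further attention. The decoder is summarized in Algorithm 1.

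---
**Algorithm 1: Recovery With Carriers.**

**Input:** The measurements (1) of a design satisfying (C1).

**Step 1:** Compute the leading block of $R$. Take $p(e_1),\dots,p(e_K)$ from its Cholesky factorization.

**Step 2:** For each remaining standard basis vector $b$, in group order:

1. Compute the values $\langle d_k,b\rangle$ from (C1) and the vectors $p(\cdot)$ already found.
2. Solve $\operatorname{Re}\,p(d_k)^Hp(b)=\langle d_k,b\rangle$, $k=1,\dots,\kappa$, for $p(b)$.

**Output:** $R=P^HP$, where $P=[p(e_1),\dots,p(e_N)]$.

---

The nondegeneracy conditions in Lemma 1 depend only on $\operatorname{col}(X)$. If all measurement vectors are multiplied by one Haar-distributed unitary matrix, then every fixed rank-$K$ matrix $R$ is recovered with probability one, as in [1].

### B. A Block Design

*Theorem 1:* Let $N>K\ge1$, and write $n=g(2K+5)+r$ with $0\le r<2K+5$. There is a row-wise design with

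$$E=6g+\min\{r,6\}\le6\left\lceil\frac{N-K}{2K+5}\right\rceil \tag{5}$$

under which almost every rank-$K$ PSD matrix is unique among all PSD matrices.

*Proof:* A *block* consists of hidden vectors $v_1,\dots,v_h$, with $h\le\kappa$, and five carriers. Any list of directions shorter than $\kappa$ is padded with unused $\beta$'s.

Split the hidden vectors into two sets of size at most $K$, and give each set two carriers. The first carrier $w$ has the set and $e_1,\dots,e_K$ among its directions. We measure $w+e_k+v$ for every $k\le K$ and every $v$ in the set. The second carrier is used in the same way, with $\mathrm ie_k$ in place of $e_k$. By (4), these $\kappa h$ further measurements make every $\langle\beta_k,v_j\rangle$ available. This is (C1).

The fifth carrier $w$ has $v_1,\dots,v_h$ among its directions. We measure $w-\sigma$, where $\sigma=\sum_jv_j$. By (4), the form $q(\sigma)+\sum_jq(v_j)$ is available. This is (C2) for the group $\{v_1,\dots,v_h\}$.

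A block occupies $h+5$ coordinates and uses

$$5(\kappa+1)+\kappa h+1=\kappa(h+5)+6$$

measurements. Take $g$ blocks with $h=\kappa$. Use plain carriers for the remaining coordinates if $r\le6$, and one block with $h=r-5$ otherwise. Lemma 1 completes the proof. □

The overhead (5) is smaller than $N-K$ whenever $N-K\ge7$.

### C. A Lattice Design

The block design takes only $K^2$ cross terms from a carrier. A carrier can supply about twice as many if its directions are recovered one after another. The next design does this, and it also obtains (C2) at a negligible cost.

*Theorem 2:* Let $N>K\ge2$. There is a row-wise design with

$$E\le\frac{2(N-K)}{2K+1}+17\sqrt{K(N-K)} \tag{6}$$

under which almost every rank-$K$ PSD matrix is unique among all PSD matrices.

*Proof:* Fix an integer $B\ge1$. The hidden vectors are $v_{s,j}^{(m)}$, with round $1\le s\le B$, column $1\le j\le\kappa-1$, and copy $1\le m\le B$. The $B$ copies of $v_{s,j}$ form one group, and the groups are ordered by round, with ties broken arbitrarily.

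*Lines.* For each copy, whose index we suppress, and each integer $\tau$ with $2-\kappa\le\tau\le B-1$, introduce two carriers. Their lists of directions are called lines:

- The *rising* line has $u_0=\beta_1$ and $u_j=v_{\tau+j,\,j}$ for $1\le j\le\kappa-1$.
- The *falling* line has $u_0=\beta_\kappa$ and $u_j=v_{\tau+j,\,\kappa-j}$ for $1\le j\le\kappa-1$.

If $\tau+j\notin\{1,\dots,B\}$, we put $u_j=\beta_{j+1}$ on the rising line and $u_j=\beta_{\kappa-j}$ on the falling line. Each line consists of distinct vectors and is therefore regular.

On each line, for every hidden $u_j$ and every $l<j$, we measure $w+u_l+u_j$. There is one exception: if $l=0$ and $j\ge2$, we measure $w+u_0+u_j-u_{j-1}$ instead. By (4), the ordinary measurements yield $\langle u_l,u_j\rangle$. The exceptional one, after adding the available form $\langle u_{j-1},u_j\rangle$, yields

$$\langle u_0,u_j\rangle-\langle u_0,u_{j-1}\rangle+q(u_{j-1}). \tag{7}$$

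*Condition (C1).* The vector $v_{s,j}$ has position $j$ on one rising line and position $\kappa-j$ on one falling line. It thus has $\kappa$ predecessors in total.

Its rising predecessors are hidden vectors from columns below $j$, or belong to $\{\beta_1,\dots,\beta_j\}$. Its falling predecessors are hidden vectors from columns above $j$, or belong to $\{\beta_{j+1},\dots,\beta_\kappa\}$. So the predecessors are distinct and form a regular list. All hidden predecessors come from earlier rounds. The last two terms of (7) involve only predecessors, and (C1) follows.

*Condition (C2).* Give each group, with sum $\sigma$, one more carrier $w$. Its directions are $\beta_1,\dots,\beta_\kappa$ with $\beta_2$ replaced by $\sigma$. Measure $w+\beta_1+\sigma$ and $w+\beta_\kappa+\sigma$. This makes $\langle\beta_1,\sigma\rangle$ and $\langle\beta_\kappa,\sigma\rangle$ available.

If $s<B$, then $v_{s,j}$ is immediately followed by a hidden vector on one of its lines. This is the rising line if $j\le\kappa-2$, and the falling line if $j=\kappa-1$, because $\kappa\ge4$. Write (7) for that successor and sum it over the $B$ copies. The sums of the first two terms are available by the preceding paragraph. Hence $\sum_mq(v_{s,j}^{(m)})$ is available.

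For $s=B$, we measure each of the $B(\kappa-1)$ hidden vectors directly.

*Count.* There are $B^2(\kappa-1)$ hidden vectors, $2B(B+\kappa-2)$ line carriers and $B(\kappa-1)$ group carriers. Together they occupy

$$n_B=(\kappa+1)B^2+(3\kappa-5)B$$

coordinates. Choose the largest $B$ with $n_B\le n$, and make the other $r=n-n_B$ coordinates plain carriers.

The line measurements cost $\kappa$ per hidden vector, and each carrier costs $\kappa+1$. Condition (C2) used $3B(\kappa-1)$ further measurements. Therefore

$$E=2B^2+(6\kappa-8)B+r. \tag{8}$$

We have $r<n_{B+1}-n_B=(2\kappa+2)B+4\kappa-4$, so $E\le2B^2+12\kappa B$. Since $B^2\le n/(\kappa+1)$, this gives (6).

If $n<n_1=4\kappa-4$, plain carriers alone give $E=n\le\sqrt{8Kn}$. Lemma 1 applies in both cases. □

## IV. Sample and Computational Complexity Analysis

### A. Sample Complexity Analysis

The next two results apply to arbitrary complex measurement vectors. Neither assumes uniqueness among PSD matrices of higher rank.

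*Theorem 3:* Every sequential design has

$$E\ge\frac{N-K}{2K+1}.$$

*Proof:* See Appendix A. □

*Theorem 4:* Every row-wise design has

$$E\ge\frac{2(N-K)}{2K+3}.$$

*Proof:* See Appendix B. □

Since $E$ is an integer, Theorems 1 and 3 show that the minimum overhead $E_{\rm seq}$ of a sequential design satisfies

$$\frac{N}{4K}\le E_{\rm seq}\le\frac{6N}{K}\qquad\text{for all }N>K\ge1.$$

For $K\ge2$, Theorems 2 and 4 show that the minimum overhead $E_{\rm row}$ of a row-wise design satisfies

$$\frac{N-K}{K+\frac32}\le E_{\rm row}\le\frac{N-K}{K+\frac12}+17\sqrt{K(N-K)}.$$

Thus $E_{\rm row}=(1+o(1))N/K$ as $K\to\infty$ and $N/K^3\to\infty$. In this regime, the lattice design is also within a factor $2+o(1)$ of the best sequential overhead. These estimates remain true if uniqueness among all PSD matrices is required as well.

### B. Computational Complexity Analysis

Algorithm 1 solves one real $2K\times2K$ system per row. It therefore returns a factor of $R$ in $\mathcal O(NK^3)$ operations.

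In the block design, all hidden vectors share one coefficient matrix, and there are only $\mathcal O(N/K)$ carriers. The cost then falls to $\mathcal O(NK^2)$. The estimate given in [1] is $\mathcal O(NK^4)$ when each reduced matrix is found from $(K+1)^2$ measurements.

## V. Numerical Results

Table I evaluates (5), (8) and the two lower bounds. The entries are exact counts, not simulations. The block design is preferable at moderate sizes, and the lattice design at large ones. The saving concerns the overhead, which in [1] is a fraction of about $1/(2K+1)$ of all measurements when $N\gg K$.

**TABLE I: Overhead Above $2NK-K^2$**

| $(N,K)$ | Design of [1] | Block | Lattice | Row-wise bound | Sequential bound |
|---|---|---|---|---|---|
| $(200,2)$ | 198 | 132 | 168 | 57 | 40 |
| $(10^3,10)$ | 990 | 240 | 800 | 87 | 48 |
| $(10^6,10)$ | 999,990 | 240,000 | 125,838 | 86,956 | 47,619 |

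## VI. Conclusion

Sequential recovery of a generic complex rank-$K$ PSD matrix takes $2NK-K^2+\Theta(N/K)$ noiseless rank-one measurements. For row-wise designs, the leading constant of the overhead is one when $K\to\infty$ and $N/K^3\to\infty$. The same counts suffice for uniqueness among all PSD matrices.

We have not shown that this uniqueness, without a sequential decoder, requires an overhead of order $N/K$. The leading constant for general sequential designs and the sensitivity of our designs to noise also remain open.

## Appendix A: Proof of Theorem 3

We regard vectors indexed by a finite set $J$ as functions on $J$, with products taken entrywise. For a space $\mathcal Q$ of such functions and $Z\subseteq J$, let $\mathcal Q|_Z$ be its restriction to $Z$, and let $\mathcal Q_Z$ be its subspace of functions supported in $Z$. Dimensions are real unless marked otherwise.

*Lemma 2:* Let $\mathcal W\subseteq\mathbb C^J$ be a complex subspace. Let $\mathcal Q$ be the real span of $\{|f|^2:f\in\mathcal W\}$, and let $\mathcal Q'\subseteq\mathbb R^J$ be a subspace containing $\mathcal Q$. For $c\in(\mathbb C^J)^K$, define $g_c:\mathcal W^K\to\mathbb R^J$ by

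$$g_c(f)=\sum_{k=1}^K\operatorname{Re}(f_k\bar c_k).$$

Put $\mathcal S=\mathcal Q+\operatorname{im}g_c$ and $\mathcal T=\mathcal Q'+\operatorname{im}g_c$. There is a set $J'\subseteq J$ such that, for almost every $c$,

$$\dim\mathcal T-\dim\mathcal S\ge\dim\mathcal Q'|_{J'}-\dim\mathcal Q+\frac{|J\setminus J'|}{2K+1}. \tag{9}$$

*Proof:* Let $Z$ be the set of those $j$ whose indicator function lies in $\mathcal T$. Membership compares the ranks of two matrices that are polynomial in the real and imaginary parts of $c$. Hence $Z$ is the same for almost every $c$.

Put $J'=J\setminus Z$, and let $\mathcal F$ be the sum of $\mathcal Q'$ and the space of all real functions supported in $Z$. For almost every $c$, the map $g_c$ has its maximum possible rank modulo $\mathcal F$. For such $c$ we claim that

$$g_c(f)\in\mathcal F\ \Longrightarrow\ \text{every }f_k\text{ is supported in }Z. \tag{10}$$

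We use a maximal-rank argument that goes back to Flanders [14]. Suppose that $g_c(f)\in\mathcal F$. If some $c'$ had $g_{c'}(f)\notin\mathcal F+\operatorname{im}g_c$, then $g_{c+\epsilon c'}$ would have larger rank modulo $\mathcal F$ for small $\epsilon\ne0$. So $g_{c'}(f)\in\mathcal F+\operatorname{im}g_c=\mathcal T$ for every $c'$. If $f_k(j)\ne0$, choose $c'$ with the single nonzero entry $c'_k(j)=f_k(j)$. This shows $j\in Z$ and proves (10).

By (10), the spaces $\mathcal Q'|_{J'}$ and $(\operatorname{im}g_c)|_{J'}$ meet only in zero. Also $\dim\mathcal T_Z=|Z|$. Hence

$$\dim\mathcal T-\dim\mathcal S=\dim\mathcal Q'|_{J'}-\dim\mathcal Q|_{J'}+|Z|-\dim\mathcal S_Z. \tag{11}$$

If $h+g_c(f)\in\mathcal S_Z$ with $h\in\mathcal Q$, then (10) shows that all $f_k$, and therefore also $h$, are supported in $Z$. Moreover, the squared moduli of an echelon basis of $\mathcal W_Z$ are independent elements of $\mathcal Q_Z$. Consequently,

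$$\dim\mathcal S_Z\le\dim\mathcal Q_Z+2K\dim_{\mathbb C}\mathcal W_Z\le(2K+1)\dim\mathcal Q_Z.$$

Since $|Z|-\dim\mathcal S_Z$ is nonnegative,

$$|Z|-\dim\mathcal S_Z\ge\frac{|Z|-\dim\mathcal S_Z}{2K+1}\ge\frac{|Z|}{2K+1}-\dim\mathcal Q_Z.$$

Substituting this into (11) and using $\dim\mathcal Q=\dim\mathcal Q|_{J'}+\dim\mathcal Q_Z$ proves (9). □

We now prove the theorem. After a change of coordinates, we may assume $b_t=e_t$. Write $\mathcal A(H)=(a_m^HHa_m)_{m\le M}$, and let $W_s$ be the span of the last $s$ standard basis vectors. Take $X$ generic, with invertible leading block $X_0$.

Fix $1\le s\le n$ and $t=N-s+1$. Consider

$$H=XSX^H+XD^H+DX^H+T,$$

where $S$ and $T$ are Hermitian, and the columns of $D\in\mathbb C^{N\times K}$ and of $T$ lie in $W_s$. This matrix annihilates $\operatorname{null}(R)\cap V_{t-1}$. Its leading block is $X_0SX_0^H$. When $S=0$, the first $K$ entries of its $t$th column are $X_0D^He_t$. Definition 1 therefore gives

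$$\mathcal A(H)=0\ \Longrightarrow\ S=0\ \text{ and }\ e_t^HD=0. \tag{12}$$

Let $\mathcal Q_s$ be the space of all such $\mathcal A(T)$, and let $\mathcal S_s$ be the space of all such $\mathcal A(XD^H+DX^H+T)$. Set $\mathcal Q_0=\mathcal S_0=\{0\}$ and

$$\gamma_s=\dim(\mathcal Q_s+\mathcal S_{s-1})-\dim\mathcal S_{s-1}.$$

By (12), we have $\dim\mathcal S_s=\dim\mathcal S_{s-1}+\gamma_s+2K$ and $M\ge K^2+\dim\mathcal S_n$. Hence

$$E\ge\sum_{s=1}^n\gamma_s. \tag{13}$$

No nonzero $w\in W_n$ is orthogonal to all $a_m$. Otherwise $D=[w,0,\dots,0]$ would violate (12) for the least $s$ with $w\in W_s$. So there is a set $J_0$ of $n$ indices for which the projections of the $a_j$ onto $W_n$ form a basis.

For the columns $x_k$ of $X$, put $c_k=(a_j^Hx_k)_{j\in J_0}$. The linear map $X\mapsto c$ is onto, so a property of almost every $c$ holds for almost every $X$.

For $s=1,\dots,n$ in turn, apply Lemma 2 with

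$$J=J_{s-1},\qquad \mathcal W=\{(a_j^Hw)_{j\in J}:w\in W_{s-1}\},\qquad \mathcal Q'=\mathcal Q_s|_J,$$

and call the resulting subset $J_s$. Here $\mathcal Q=\mathcal Q_{s-1}|_J$ and $\mathcal S=\mathcal S_{s-1}|_J$. Restriction to $J$ cannot increase the dimension of $(\mathcal Q_s+\mathcal S_{s-1})/\mathcal S_{s-1}$. Thus

$$\gamma_s\ge\dim\mathcal Q_s|_{J_s}-\dim\mathcal Q_{s-1}|_{J_{s-1}}+\frac{|J_{s-1}|-|J_s|}{2K+1}.$$

By the choice of $J_0$, we have $\mathcal Q_n|_{J_n}=\mathbb R^{J_n}$. Summing over $s$ and using (13) gives

$$E\ge|J_n|+\frac{n-|J_n|}{2K+1}\ge\frac{n}{2K+1}.\qquad\square$$

## Appendix B: Proof of Theorem 4

Again assume $b_t=e_t$. Let $L$ be the real span of the matrices $a_ma_m^H$. Deleting dependent measurements preserves $L$ and lowers $E$, so we may assume $\dim L=M$.

Let $L_t$ consist of the matrices in $L$ that are supported on the leading $t\times t$ block. For $t>K$, put $\epsilon_t=\dim D_t-2K\ge0$. Put $\delta_t=1$ if some member of $L_t$ has a nonzero $(t,t)$ entry, and $\delta_t=0$ otherwise.

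The members of $L_t$ with zero $(t,t)$ entry have the form $e_td^H+de_t^H+Y'$, where $Y'$ is supported on the leading $(t-1)\times(t-1)$ block and $d$ ranges over $D_t$. Thus $\dim L_t-\dim L_{t-1}=2K+\epsilon_t+\delta_t$. As $\dim L_K=K^2$,

$$E=\sum_{t>K}(\epsilon_t+\delta_t). \tag{14}$$

Fix a generic $X$ and define $\phi(Y)=YX$ on $L$. This map is injective on $L_K$. Row $t$ of $\phi(Y)$ vanishes on $L_{t-1}$, and it equals $d^HX$ for the members of $L_t$ just described. Since $X^HD_t=\mathbb C^K$, the rank of $\phi$ is at least $K^2+2Kn$. Hence

$$\dim\ker\phi\le E. \tag{15}$$

For $t>K$, let $\Gamma_t$ be the set of measurement vectors whose last nonzero coordinate is the $t$th, rescaled so that this coordinate is $1$. Let $L(\Gamma_t)$ be the real span of their outer products.

Suppose that $\Gamma_t$ is nonempty. Then $\delta_t=1$. Subtracting two outer products shows that $a-a'\in D_t$ for all $a,a'\in\Gamma_t$. Let $A_t$ have as its columns one vector of $\Gamma_t$ and a real basis of $D_t$, so that it has $\rho=2K+1+\epsilon_t$ columns. Every member of $L(\Gamma_t)$ is then $A_tGA_t^H$ with $G$ real symmetric.

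The image of this member under $\phi$ is a linear function of $GC$, where

$$C=\big[\operatorname{Re}(A_t^HX),\ \operatorname{Im}(A_t^HX)\big]\in\mathbb R^{\rho\times2K}.$$

The matrix $C$ has rank $2K$, and $C^TGC$ is symmetric. So the products $GC$ span a space of dimension at most $2K\rho-K(2K-1)$. It follows that

$$|\Gamma_t|\le2K^2+3K+2K\epsilon_t+\dim\big(L(\Gamma_t)\cap\ker\phi\big).$$

The spaces $L(\Gamma_t)$ are independent, so by (15) the last terms sum to at most $E$. At most $K^2$ measurement vectors lie in $V_K$. Summing over the nonempty $\Gamma_t$ gives

$$K^2+2Kn+E=M\le K^2+(2K^2+3K)\sum_t\delta_t+2K\sum_t\epsilon_t+E.$$

By (14), we obtain $2Kn\le(2K^2+3K)E$, which is the claim. □
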